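# A Short Proof of Consistency for Quantile Regression Forests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantile regression forests estimate a conditional distribution function by weighting the observed responses. Meinshausen (2006) stated that the estimate is consistent if splits are balanced, every variable has a chance of being split, and leaf sizes tend to infinity while remaining $o(n)$. A short proof is given here. It uses one sandwich inequality and two applications of the Glivenko–Cantelli theorem, and needs no rate of growth for the leaf sizes. Like the original argument, it takes the splits to be independent of the responses, given the covariates. This condition was left implicit in the original, and a counterexample shows that the theorem is false without it. The proof extends to arbitrary response-dependent splits if leaf sizes grow faster than $\log\log n$, and this order cannot be lowered in general.

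**Keywords:** quantile regression, random forests, consistency, Glivenko–Cantelli theorem

## 1. Introduction

Consider a real response $Y$ and a $p$-dimensional covariate $X$, with conditional distribution function and conditional quantiles

$$F(y|x)=P(Y\le y\mid X=x),\qquad Q_\alpha(x)=\inf\{y:F(y|x)\ge\alpha\},\quad 0<\alpha<1. \tag{1}$$

Quantile regression forests estimate both, using the weights of a random forest (Breiman, 2001). Theorem 1 of Meinshausen (2006) asserts that, at every $x$, the estimate of $F(y|x)$ converges in probability, uniformly in $y$. A proof has to show that the leaf containing $x$ becomes small, and that averaging over this leaf removes the noise.

**Small Leaves** The assumptions concern numbers of observations, and these have to be converted into lengths. The original proof does so with a counting inequality that can fail for $p\ge2$; see the end of Section 4. Bladt and Lemvig (2026), in their elementary treatment of honest trees, impose such an inequality as a separate hypothesis.

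The closest earlier argument is that of Wager and Athey (2018). They show that a balanced split shortens a side by a fixed factor, by comparing counts with volumes. The comparison is needed for cells of vanishing volume and is taken from the adaptive concentration theory of Wager and Walther (2015). Rates for this class of trees are studied by Bettinger et al. (2026).

Here the same comparison is made only for the first $d$ splits, with $d$ fixed. The nodes involved each hold a fixed fraction of the sample, so the law of large numbers suffices. Stopping at a fixed depth is a device used for CART by Scornet et al. (2015), who compare the tree with a population version. No such limiting tree is needed below.

**Averaging in a Leaf** The original proof transforms the responses into uniform variables and then studies two weighted empirical processes. The transformation is kept here, but the trees are treated one at a time, as in Biau et al. (2008). The estimate of one tree lies between two shifts of an ordinary empirical distribution function. This handles bias, noise and uniformity in $y$ in a single inequality.

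**Dependence on the Responses** As noted by Elie-Dit-Cosaque and Maume-Deschamps (2022), the original proof treats the weights as fixed. Conditioning justifies this if the splits do not use the responses, which is the $X$-property of Devroye et al. (1996). Results for splits that do use them include those of Wager and Walther (2015), for leaves larger in order than $\log n\,\log\log n$, and Elie-Dit-Cosaque and Maume-Deschamps (2022), for leaves of order at least $\sqrt n(\log n)^\beta$ with $\beta>1$. See also Hasson et al. (2021) and Shi et al. (2026). With fixed node sizes, forests can be inconsistent (Lin and Jeon, 2006; Chetverikov et al., 2026).

Sections 2 and 3 define the estimator. Section 4 contains the complete proof of the theorem. Section 5, which is not needed for that proof, shows how far the $X$-property can be dispensed with.

## 2. Random Forests

The data are independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of $(X,Y)$, with $X\in[0,1]^p$. A tree starts from the root $[0,1]^p$ and repeatedly cuts a node in two along one variable. Its randomization, including any resampling, is collected in a parameter $\theta$ that is independent of the data. A forest consists of $k$ trees with i.i.d. parameters $\theta_1,\dots,\theta_k$. The number $k\ge1$ may depend on $n$.

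**Some Notation** A rectangle is a product of subintervals of $[0,1]$. For a rectangle $A$, write $\lambda(A)$ for its volume, $P_n(A)$ for the fraction of the $X_i$ that it contains, and $\operatorname{diam}(A)$ for the sum of its side lengths.

A point $x\in[0,1]^p$ is fixed throughout. In the tree with parameter $\theta$, let $R$ be the leaf containing $x$, and let $I=\{i:X_i\in R\}$.

## 3. Quantile Regression Forests

A tree returns the empirical distribution of the responses in $R$, and the forest averages these distributions:

$$\hat F_\theta(y|x)=\frac1{|I|}\sum_{i\in I}1_{\{Y_i\le y\}},\qquad \hat F(y|x)=\frac1k\sum_{\tau=1}^k\hat F_{\theta_\tau}(y|x). \tag{2}$$

This is the estimator in equations (4)–(6) of Meinshausen (2006), with the order of summation exchanged. The estimate $\hat Q_\alpha(x)$ is the $\alpha$-quantile of $\hat F(\cdot|x)$, defined as in (1).

## 4. Consistency

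**Assumptions** The five assumptions are those of Meinshausen (2006), with the same numbering. The first two concern the covariates and the leaf sizes.

**Assumption 1** *The distribution of $X$ is uniform on $[0,1]^p$.*

**Assumption 2** *Every leaf holds at least $a_n$ and at most $b_n$ observations, where $a_n\to\infty$ and $b_n/n\to0$.*

The third concerns the splits.

**Assumption 3** *There are constants $\pi>0$ and $0<\gamma\le1/2$ with the following properties. When a node is split, each variable is used with probability at least $\pi$, given the splits above that node. Each child receives at least a fraction $\gamma$ of the observations of its parent.*

The conditional reading of this probability is also needed for equation (9) of the original. Without it, one variable could be drawn at the root and used at every node. The last two assumptions concern the response.

**Assumption 4** *For some constant $L$, $|F(y|x')-F(y|x'')|\le L\|x'-x''\|_1$ for all $y$, $x'$ and $x''$.*

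**Assumption 5** *Each function $F(\cdot|x')$ is strictly increasing.*

The trees have the *$X$-property* if their splits are functions of $\theta$ and $X_1,\dots,X_n$. The original proof relies on this independence from the responses directly after its equation (7), where a law of large numbers is deduced from the vanishing sum of squared weights. Proposition 5 below shows that it cannot be omitted.

**Consistency** The main result is proved with convergence in mean.

**Theorem 1** *Suppose that Assumptions 1–4 hold and that the trees have the $X$-property. Then, for every $x\in[0,1]^p$,*

$$E\sup_{y\in\mathbb R}|\hat F(y|x)-F(y|x)|\to0\qquad(n\to\infty).$$

*In particular, the supremum tends to zero in probability. If Assumption 5 holds as well, then $\hat Q_\alpha(x)\to_pQ_\alpha(x)$ for every $0<\alpha<1$.*

**Proof** Generate the responses as $Y_i=Q_{U_i}(X_i)$, where the $U_i$ are i.i.d. uniform on $(0,1)$ and independent of the covariates and tree parameters. This leaves the joint distribution unchanged, and $Y_i\le y$ holds exactly when $U_i\le F(y|X_i)$. For a nonempty index set $J$, let

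$$G_J(u)=\frac1{|J|}\sum_{i\in J}1_{\{U_i\le u\}},\qquad K_J=\sup_{0\le u\le1}|G_J(u)-u|.$$

Take one tree, and put $z=F(y|x)$ and $\delta=L\operatorname{diam}(R)$. By Assumption 4, $|F(y|X_i)-z|\le\delta$ for all $i\in I$. Hence

$$z-\delta-K_I\;\le\;G_I(z-\delta)\;\le\;\hat F_\theta(y|x)\;\le\;G_I(z+\delta)\;\le\;z+\delta+K_I,$$

where the first inequality is trivial if $z-\delta<0$, and the last if $z+\delta>1$. The error of the tree is thus at most $\delta+K_I$ for all $y$ at once. Averaging over the trees gives

$$E\sup_y|\hat F(y|x)-F(y|x)|\;\le\;L\,E\operatorname{diam}(R)+E\,K_I. \tag{3}$$

The first term tends to zero by Lemma 2. By the $X$-property, $I$ is independent of $(U_1,\dots,U_n)$. Given $I$, the function $G_I$ is therefore the empirical distribution function of $|I|\ge a_n$ independent uniform variables, and the second term tends to zero by Lemma 3.

Under Assumption 5, $F(Q_\alpha(x)-\varepsilon|x)<\alpha<F(Q_\alpha(x)+\varepsilon|x)$ for every $\varepsilon>0$. With probability tending to one, the same inequalities hold for $\hat F$, and then $|\hat Q_\alpha(x)-Q_\alpha(x)|\le\varepsilon$. ∎

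**Lemma 2** *Under Assumptions 1–3, $E\operatorname{diam}(R)\to0$, whether or not the trees have the $X$-property.*

**Proof** Fix a depth $d$. Every node $A$ of depth at most $d$ has $P_n(A)\ge\gamma^d$. Take $n$ so large that $b_n<\gamma^dn$, so that none of these nodes is a leaf. By Lemma 3, the event

$$\mathcal E=\{\,|P_n(A)-\lambda(A)|\le\gamma^d/2\ \text{ for all rectangles }A\,\}$$

has probability tending to one. On $\mathcal E$, all these nodes satisfy $\frac12P_n(A)\le\lambda(A)\le\frac32P_n(A)$. So if $A$ is one of the first $d$ nodes on the path to $x$, and $A'$ is its child not containing $x$, then

$$\lambda(A')\ge\tfrac12P_n(A')\ge\tfrac\gamma2P_n(A)\ge\tfrac\gamma3\lambda(A).$$

The split thus removes at least a fraction $\gamma/3$ of the side that it cuts.

Let $S_m$ be the number of these $d$ splits that use variable $m$. Later splits only shrink the cell, so on $\mathcal E$ the $m$-th side of $R$ has length at most $(1-\gamma/3)^{S_m}$. Conditioning on one split after another, Assumption 3 gives $E(1-\gamma/3)^{S_m}\le(1-\pi\gamma/3)^d$. Therefore

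$$E\operatorname{diam}(R)\le p\,(1-\pi\gamma/3)^d+p\,P(\mathcal E^c).$$

Let $n\to\infty$ and then $d\to\infty$. ∎

The only tool used is the classical Glivenko–Cantelli theorem, in dimensions $1$ and $p$. The usual grid proof is included for completeness.

**Lemma 3** *Let $P_N$ be the empirical measure of $N$ independent uniform points in $[0,1]^q$. Then $E\sup_A|P_N(A)-\lambda(A)|\to0$ as $N\to\infty$, where $A$ ranges over all rectangles.*

**Proof** Partition $[0,1]^q$ into $M^q$ cubes $C$ of side $1/M$. Any rectangle lies between two unions of cubes whose volumes differ by at most $2q/M$. The supremum is thus at most $2q/M+\sum_C|P_N(C)-\lambda(C)|$. Each summand has expectation at most $N^{-1/2}$, since $\operatorname{Var}P_N(C)\le1/N$. Let $N\to\infty$ and then $M\to\infty$. ∎

This completes the proof of Theorem 1.

**Comparison** The original argument needs two weighted sums to converge uniformly in $y$. For the first, the calculation is omitted there, and the second is treated only for fixed $y$. Inequality (3) replaces both steps.

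The original Lemma 2 uses the following claim: after $S$ splits on variable $m$, at most a fraction $(1-\gamma)^S$ of *all* observations have their $m$-th coordinate in the $m$-th side of the cell. Balance, however, constrains only the observations inside the node being split. Take $\gamma=1/2$, split the root on variable 2, and split its lower child on variable 1. If all observations of the upper child lie to the left of the second cut, the fraction for the lower left cell and $m=1$ is $3/4$, although $S=1$. Lemma 2 above avoids this claim. Unlike the route through Wager and Walther (2015), it needs no exponential inequality and no approximation of small rectangles.

**Variants** The proof also covers three variants of the assumptions.

a) Suppose that $X$ has a density between positive constants $c_1$ and $c_2$. The grid proof applies with the law of $X$ in place of $\lambda$, and each split in Lemma 2 removes at least a fraction $c_1\gamma/(3c_2)$ of a side.

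b) Suppose that the bounds in Assumption 2 hold only with probability tending to one. This adds $o(1)$ to both terms of (3). In the definition of $S_m$, a path that ends before depth $d$ is continued with uniformly drawn variables.

c) Suppose that balance is measured in a bootstrap sample, with empirical measure $P_n^*$. Then $P_n^*(C)$ has mean $\lambda(C)$ and variance at most $2/n$, so Lemma 3 holds for $P_n^*$ too. With probability tending to one, all nodes of depth at most $d$ then have $P_n(A)\ge\gamma^d/2$ and are not leaves. Lemma 2 follows as in b), with $P_n^*$ in place of $P_n$.

## 5. Response-Dependent Splits

The $X$-property was used only to show that $E\,K_I\to0$. If the leaves are not extremely small, a union bound can take its place.

**Theorem 4** *Suppose that Assumptions 1–4 hold, with splits that may depend on the responses in any way. If $p=1$, or if $a_n/\log\log n\to\infty$, then the conclusions of Theorem 1 hold.*

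The proof counts the possible leaves at $x$. The count is akin to those for potential, or layered, nearest neighbors in Lin and Jeon (2006) and Biau and Devroye (2010).

**Proof** By (3) and Lemma 2, and since $K_I\le1$, it suffices to show that $K_I\to_p0$. Call an index set *admissible* if it equals $\{i:X_i\in A\}$ for some rectangle $A$ containing $x$. Let $M_r$ be the number of admissible sets of size $r$.

For a fixed set $J$ and $\varepsilon>0$, the Dvoretzky–Kiefer–Wolfowitz inequality states that $P(K_J>\varepsilon)\le2e^{-2|J|\varepsilon^2}$ (Massart, 1990). The set $I$ is admissible, and admissibility depends only on the covariates. Conditioning on them gives

$$P(K_I>\varepsilon)\le2\sum_{a_n\le r\le n}E(M_r)\,e^{-2r\varepsilon^2}. \tag{4}$$

If $p=1$, an admissible set of size $r$ is determined by how many of its points lie to the left of $x$. Hence $M_r\le r+1$, and (4) tends to zero.

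For general $p$, consider the smallest rectangle containing $x,X_1,\dots,X_r$. Its side lengths $W_1,\dots,W_p$ are independent, and its volume is $V=\prod_mW_m$. If $\{1,\dots,r\}$ is admissible, this rectangle contains no other observation. Since $\binom nrV^r(1-V)^{n-r}\le1$ and $W_m\le1$,

$$E\,M_r\le E\Big[\tbinom nr(1-V)^{n-r}\Big]\le E\min(n^r,V^{-r})\le\prod_{m=1}^pE\min(n^r,W_m^{-r}).$$

Distinguishing which of the $r+1$ points has the smallest $m$-th coordinate gives $P(W_m\le w)\le(r+1)w^r$. Each factor is therefore at most

$$1+\int_1^{n^r}\frac{r+1}{t}\,dt=1+r(r+1)\log n.$$

For $n\ge3$, the right-hand side of (4) is thus at most

$$2(\log n)^pe^{-a_n\varepsilon^2}\sum_{r\ge1}(1+r+r^2)^pe^{-r\varepsilon^2},$$

which tends to zero if $a_n/\log\log n\to\infty$. ∎

**A Counterexample** In two dimensions, many nearly disjoint rectangles of the same small area contain $x$. One of them is likely to hold an atypical set of responses, and a tree that sees the responses can steer towards it.

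**Proposition 5** *Let $X$ be uniform on $[0,1]^2$, let $Y$ be standard normal and independent of $X$, and let $x=(0,0)$. For every $c>0$, there are a number $y$ and a response-dependent splitting rule with the following properties. Assumptions 1–5 hold for large $n$, with $a_n\ge c\log\log n$. Yet $\hat F(y|x)$ does not converge in probability to $F(y|x)$, whatever the number of trees.*

**Proof** Assumptions 1, 4 and 5 are clear. It is enough to treat $c\ge12$ and large $n$. Put $\eta=1/(12c)$, choose $y$ with $P(Y>y)=\eta$, and call an observation *high* if $Y_i>y$. Define the integer $h$ and the number $\nu=n2^{-h}$ by

$$2c\log\log n\le\nu<4c\log\log n,$$

so that $h\sim\log_2n$. For integers $s,t\ge0$, let $B_{s,t}=[0,2^{-s}]\times[0,2^{-t}]$.

*Two likely events.* Each $B_{s,t}$ with $s+t<h$ has four halves, two for each variable. Let $\mathcal E_1$ be the event that every such half holds between one half and twice its expected number of observations. These expected numbers are at least $\nu$. By the Chernoff bounds, a binomial variable with mean $\mu$ lies outside $[\mu/2,2\mu]$ with probability at most $2e^{-\mu/8}$. Hence

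$$P(\mathcal E_1^c)\le8h^2e^{-\nu/8}\le8h^2(\log n)^{-3}\to0.$$

Call $B_{s,h-s}$ a *candidate* if $s$ is a multiple of $\lceil\sqrt h\rceil$ in $[h/3,2h/3]$. Let $Z$ be the number of candidates with no high observation. There are $(1+o(1))\sqrt h/3$ candidates, and each has no high observation with probability

$$\rho=(1-\eta2^{-h})^n\sim e^{-\eta\nu}\ge(\log n)^{-1/3}.$$

Thus $EZ\to\infty$. Two distinct candidates overlap in area at most $2^{-h-\sqrt h}$, so the probability that neither has a high observation is at most

$$\exp\big(-2\eta\nu+\eta\nu2^{-\sqrt h}\big)=(1+o(1))\rho^2.$$

It follows that $\operatorname{Var}Z=o((EZ)^2)$. By Chebyshev's inequality, $\mathcal E_2=\{Z>0\}$ has probability tending to one.

*The trees.* The default rule splits a node with more than $\sqrt n$ observations at the sample median of a uniformly drawn variable, and makes any other node a leaf. Outside $\mathcal E_1\cap\mathcal E_2$, it is used throughout.

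On $\mathcal E_1\cap\mathcal E_2$, let $B_{s^*,t^*}$ be the first candidate with no high observation. Each of the first $h$ splits on the path to $x$ bisects the current node $B_{s,t}$. Depending on the variable used, this raises or lowers

$$D=(s-s^*)-(t-t^*)$$

by one. Put $\beta=4/\eta$. If $D\ne0$, use the variable that reduces $|D|$ with probability $1-\beta^{-2}$, and the other variable otherwise. If $D=0$, toss a fair coin. All other nodes follow the default rule.

On $\mathcal E_1$, each child of a bisection receives at least $\nu/2$ observations, and at least one fifth of those of its parent. Assumption 2 therefore holds with $a_n=c\log\log n$ and $b_n=\sqrt n$. Assumption 3 holds with $\gamma=1/5$ and $\pi=\beta^{-2}$, even conditionally on the data. The node reached after the $h$ bisections holds at most $2\nu\le\sqrt n$ observations, so it is the leaf $R$.

*The error.* Condition on a sample in $\mathcal E_1\cap\mathcal E_2$, and let $D_j$ be the value of $D$ after $j$ splits. Considering the cases $D_j\ne0$ and $D_j=0$ separately gives

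$$E\beta^{|D_{j+1}|}\le(2/\beta)\,E\beta^{|D_j|}+\beta.$$

Since $|D_0|\le h/3$ and $\beta\ge4$,

$$E\beta^{|D_h|}\le(2/\beta)^h\beta^{h/3}+2\beta=2\beta+o(1).$$

At depth $h$ one has $s+t=s^*+t^*$, so $D_h=2(s-s^*)$ is even. Markov's inequality now gives

$$P(D_h\ne0)\le\beta^{-2}E\beta^{|D_h|}\le\eta/2+o(1),$$

uniformly over such samples. If $D_h=0$, then $R=B_{s^*,t^*}$ and $\hat F_\theta(y|x)=1$. Unconditionally, and for any number of trees, it follows that

$$E\hat F(y|x)=E\hat F_\theta(y|x)\ge1-\eta/2-o(1).$$

As $F(y|x)=1-\eta$ and $\hat F$ is bounded, convergence in probability is impossible. ∎

## 6. Conclusions

The error of a tree is at most a multiple of the diameter of its leaf plus one Kolmogorov–Smirnov statistic. The Glivenko–Cantelli theorem controls both terms. It is applied to the covariates at a fixed depth for the first, and to the transformed responses for the second. This proves the theorem of Meinshausen (2006) in the setting of the original argument, for any number of trees and arbitrarily slow growth of the leaves.

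If splits may use the responses, the theorem remains true for one covariate, and in any dimension for leaf sizes growing faster than $\log\log n$. At the order $\log\log n$ it can fail already for two covariates. The counterexample uses a rule designed for the purpose, and it does not decide how balanced CART behaves with leaves that small.
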